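# Minimax rates and a sharp limit on workers for distributed regression with CART neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

SILO predicts by fitting a local model with weights from random forests, which may be grown separately on many machines. Its consistency was proved on one machine, for trees that are independent of the fitted data and whose leaves are assumed to shrink. We extend that theorem to a finite-sample bound for any number of workers, and then analyze trees grown with CART splits. Suppose the regression function has Hölder smoothness $\beta>1$ in $s$ covariates and the noise is sub-Gaussian. Suppose these covariates lie in a block of bounded size that has a regular density and is independent of the other covariates. We also require a split-gain condition at the test point, which holds almost everywhere for almost every polynomial perturbation of any such function. Then suitably tuned SILO, with a local polynomial in the split variables, attains the pointwise minimax rate $n^{-\beta/(2\beta+s)}$ with no logarithmic factor. With sample splitting, it does so on up to order $n^{2(\beta-1)/(2\beta+s)}/\log(npK)$ workers, where $p$ is the dimension and $K$ is the number of trees per worker. This limit is sharp among trees that make only statistically significant splits. Without sample splitting, the square root of that number of workers is allowed.

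## 1 INTRODUCTION

Nonparametric regression needs large samples, and large samples are often spread over many machines. Local methods suit this setting, because a prediction depends only on a few weighted sums. Their difficulty is the choice of neighborhood. It should be narrow in the directions that affect the response and wide in the others, and these directions are rarely known.

Bloniarz, Wu, Yu and Talwalkar [1] proposed SILO, in which each worker learns neighborhoods with its own random forest [2] and a master fits one local linear model to all of them. Their Theorem 1 gives pointwise consistency on one machine. It assumes that the trees are *honest*, meaning independent of the data in the local fit, that leaf sizes diverge, and that the regression function varies less and less within the leaves. They ask whether actual tree training can deliver the last property, how the method behaves under sparsity, and how far it can be parallelized.

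This paper addresses these three questions. The main observation is that CART [3] splits respond to first-order variation of the regression function, while the bias of a local polynomial is of higher order. A worker with a small share of the data can therefore find a neighborhood of the right size and shape for the whole sample.

We obtain the following results.

- For honest forests and a design density bounded above and below, we give a finite-sample bound that contains the theorem of [1]. Leaves with a single point suffice if the number of workers grows (Theorem 1).
- For almost every polynomial perturbation of a smooth function, we show that CART leaves shrink at every point, under the design and noise conditions of Section 3.2 (Proposition 1).
- Under those conditions and a gain condition at the test point, we prove the sparse minimax rate for every smoothness $\beta>1$. It holds on polynomially many workers, with or without honesty (Theorem 2).
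- For honest trees that make only significant splits, we prove a matching lower bound, which identifies the largest admissible order of the number of workers (Theorem 3).

## 2 LOCAL MODELS AND FORESTS

We observe i.i.d. pairs $(X_i,Y_i)$, $i\le n$, with $n\geq2$, $X_i\in[0,1]^p$, $Y_i=g(X_i)+\epsilon_i$ and $E(\epsilon_i\mid X_i)=0$. The goal is to estimate $g$ at a fixed point $x$.

There are $W$ workers, each with $N=n/W$ points and $K$ trees. Let $R_{ut}$ be the leaf containing $x$ in tree $t$ of worker $u$. This tree counts point $i$ with multiplicity $V_{uti}$, which is zero for points on other workers. With $0/0=0$, the forest weights [4] are

$$
k_{ut}=\sum_i V_{uti}\mathbf 1\{X_i\in R_{ut}\},\qquad
w_i^t=\frac1W\sum_u\frac{V_{uti}\mathbf 1\{X_i\in R_{ut}\}}{k_{ut}},\qquad
w_i=\frac1K\sum_t w_i^t. \tag{1}
$$

Let $\mathcal F$ be the polynomials of total degree at most $\ell$ in a set $J$ of coordinates. The estimator is

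$$
\hat g(x)=\hat q(x),\qquad \hat q\in\arg\min_{q\in\mathcal F}\sum_i w_i\,(Y_i-q(X_i))^2. \tag{2}
$$

The original SILO has $\ell=1$ and uses all coordinates. The choice $\ell=0$ averages the workers' forests.

### 2.1 Rates for forest-weighted fits

Friedberg et al. [5] prove a central limit theorem for a ridge-penalized version of (2). Their trees are honest and balanced, and split every variable with positive probability. The rate is slower than minimax and depends on $p$.

Minimax rates for all Hölder exponents are known for the localized forests of Zhang, Ji and Bradic [6] with cyclic median splits, and for debiased Mondrian forests [7]. In both cases the splits ignore the responses. Bettinger, Portier and Saumard [8] identify bounded aspect ratio as the property behind optimal Lipschitz rates, and obtain it by constraining the splits. We derive this property, in the relevant coordinates, for unconstrained splits.

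### 2.2 CART cells as neighborhoods

Split a box $R$ into $R_1,R_2$ along one coordinate, and put $\pi=P(X\in R_1\mid X\in R)$. The gain of the split is

$$
\Delta=\pi(1-\pi)\big(E[g(X)\mid X\in R_1]-E[g(X)\mid X\in R_2]\big)^2. \tag{3}
$$

Let $\hat\Delta$ be the same quantity computed from the responses in the tree's resample, with $\hat\Delta=0$ if a child is empty. Write $\Delta^*(R)$ and $\hat\Delta^*(R)$ for the suprema over all splits, and $m(R)$ for the number of resampled points in $R$. A *CART split* attains $\hat\Delta^*(R)$. Ties and the placement of thresholds may depend on the resample and on independent randomness.

Some condition on $g$ is needed, since CART can fail pointwise [9] and can miss pure interactions [10]. The usual one is sufficient impurity decrease [11], [12].

The closest work is by Xu, Cai and Tan [13]. Under that condition and further geometric ones, they prove pointwise rates for CART that are minimax up to logarithms, for smoothness at most one. Their rates also adapt to spatial variation and anisotropy, which we do not address. From [13] we take three ideas: stopping at the noise level of the gain, controlling its square root uniformly, and using a large gain to exclude thin children. We know of no earlier minimax rate for $\beta>1$ with neighborhoods chosen by CART, and no earlier sharp limit on the number of workers for such neighborhoods.

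## 3 ANALYSIS OF SUPERVISED NEIGHBORHOODS

### 3.1 Consistency for arbitrary honest forests

We begin with no restriction on the splitting rule.

**Assumption 1.** *$X$ has a density between $1/B$ and $B$ on $[0,1]^p$, and $\operatorname{Var}(\epsilon\mid X)\le\sigma^2$.*

**Assumption 2.** *The trees, the multiplicities $V_{uti}$ and the set $J$ are jointly independent of the data used in (2).*

Let $E_v$ be the event that all $k_{ut}\ge1$ and all $w_i^t\le v$. Define

$$
b^2=\inf\Big\{\sum_i w_i\,(g(X_i)-q(X_i))^2:\ q\in\mathcal F,\ q(x)=g(x)\Big\}.
$$

**Theorem 1.** *Under Assumptions 1 and 2, for all $x\in[0,1]^p$ and $v,\zeta>0$,*

$$
P\Big(E_v\cap\big\{|\hat g(x)-g(x)|>C(b+\zeta\sigma\sqrt v)\big\}\Big)\le \zeta^{-2}+Ce^{-c/v},
$$

*where $c,C>0$ depend only on $p,\ell,B$.*

All proofs are in the supplementary material.

**Remark 1.** Consistency follows if $b\to0$ in probability and $P(E_{v_n})\to1$ for some $v_n\to0$. Taking $q$ constant bounds $b$ by the largest variation $|g(X_i)-g(x)|$ within a leaf. With multiplicities in $\{0,1\}$, we have $w_i^t\le1/(W\min k_{ut})$. The theorem of [1] is therefore the case $W=\ell=1$ with uniform design. If $W\to\infty$, nonempty leaves need not grow at all.

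### 3.2 Neighborhoods learned by CART

We now replace Assumptions 1 and 2 by conditions on the data distribution. They involve sets $S\subseteq A\subseteq\{1,\dots,p\}$, unknown to the algorithm, with $s=|S|\ge1$.

An *$A$-box* is a product of intervals that restricts only coordinates in $A$. We write $e_j$ for its side lengths and $d(R)=\max_{j\in S}e_j$.

**Assumption 3.** *$X_A$ is independent of the remaining coordinates. Its density $f$ on $[0,1]^A$ is $B$-Lipschitz and lies between $1/B$ and $B$. Also $E(e^{y\epsilon}\mid X)\le e^{\sigma^2y^2/2}$ for all real $y$.*

**Assumption 4.** *$g$ depends only on the coordinates in $S$. For some $\beta>1$, its derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$. Those of the highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.*

**Assumption 5.** *For some $\kappa>0$, $\Delta^*(R)\ge\kappa\,d(R)^2$ for every $A$-box $R$ of positive volume that contains $x$.*

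Irrelevant covariates in $A\setminus S$ may be correlated with relevant ones. For fixed $p$, one may take $A$ to be all coordinates. From now on, $c$ and $C$ denote positive constants that depend only on $|A|,B,\sigma,\beta,L,\ell,\kappa$. In particular, they do not depend on $n,p,W$ or $K$.

Each tree is grown on a resample of size $a\le N$ from its worker, in which no point occurs more than $\mu$ times. The resampling is independent of the data, and we condition on it. Subsampling has $\mu=1$. The bootstrap has $\mu\le C\log(nK)$ with probability at least $1-1/n$. Put

$$
\eta=\mu\log(npK)/a .
$$

Assumption 5 is a pointwise relative of sufficient impurity decrease. We show that it is typical, in the sense of prevalence [14]. Let $\bar g_j(y)=E[g(X)\mid X\in R,X_j=y]$, defined through the density $f$ even when some sides of $R$ are single points. Call $g$ *visible* if every closed $A$-box with $d(R)>0$ has a side $j\in S$ on which $\bar g_j$ is not constant.

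**Proposition 1.** *Let Assumption 3 hold, and let $g,g_0$ be continuously differentiable functions on $[0,1]^S$.*

1. *If $g$ is visible, Assumption 5 holds at every $x$ with $\partial_jg(x)\ne0$ for all $j\in S$.*
2. *For Lebesgue-almost every $\theta$, the function*
$$g_\theta(z)=g_0(z)+\sum_{j\in S}\sum_{r=1}^{2|A|+1}\theta_{jr}z_j^r$$
*is visible and satisfies Assumption 5 at almost every $x$.*
3. *Let $g$ be visible and $\eta\to0$. Suppose every node with at least $k$ points and positive gain receives a CART split, where $k=o(a)$. Then the maximum of $d(R)$ over all leaves of all trees tends to zero in probability.*

**Remark 2.** Part 3 gives the pointwise control of the leaves asked for in Remark 1 of [1], for visible functions and with all coordinates as candidates. It includes fully grown trees. Some restriction on $g$ is needed for the results below: with uniform design, $(z_1-\frac12)(z_2-\frac12)$ has zero gain at the root.

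## 4 DISTRIBUTED SILO WITH CART SPLITS

In this section $V_{uti}\in\{0,1\}$, and each tree uses at least $N/2$ points for its weights, selected independently of the data. Let $a_0$ bound the number of these points that also occur in that tree's resample. Sample splitting gives $a_0=0$, and using all points for both purposes gives $a_0\le N$. For a threshold $\lambda$, define

$$
n_*=\min\{n,N^2/a_0\},\qquad
h=\max\big\{n_*^{-1/(2\beta+s)},\ (\lambda/a)^{1/(s+2)}\big\}, \tag{4}
$$

with $n_*=n$ if $a_0=0$.

> **Algorithm 1.**
>
> 1. Without communicating, each worker grows $K$ trees by one of the following rules.
>    - **I (node size).** Make the CART split if and only if $m(R)\ge ah^s$.
>    - **II (self-tuning).** Make the CART split if and only if $m(R)\hat\Delta^*(R)\ge\lambda$ and $n_*\frac{m(R)}a\hat\Delta^*(R)^\beta\ge1$.
>    - **III (random features, for the case $A=S$).** Inspect the coordinates in random batches of any size. Take the best split in the first batch that offers $\hat\Delta\ge h^2$. Stop if no coordinate does.
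> 2. Given $x$, let $J$ be the set of coordinates split on the path to $x$ in at least one tree.
> 3. Each worker sends its weighted Gram matrix and response vector. The master adds them and solves (2).

**Theorem 2.** *Let Assumptions 3–5 hold and let $\ell\ge\lceil\beta\rceil-1$. There are constants $C_0,c_0>0$ such that, if $\lambda\ge C_0\mu\log(npK)$ and $h\le c_0$, Algorithm 1 satisfies*

$$
P\big(|\hat g(x)-g(x)|>C\zeta h^\beta\big)\le\zeta^{-2}+C/n\qquad\text{for all }\zeta\ge1 .
$$

*The same holds for any other choice of $J$ with $S\subseteq J\subseteq A$.*

**Remark 3.** Take $W=\ell=1$, $1<\beta\le2$, and let $J=A$ be all coordinates. Under rule I, this is the original SILO on bagged CART trees, with no honesty and no assumption on the leaves. Rule II does not use $s$. Replacing $C_0$ by any slowly diverging factor removes the need to know that constant for large $n$.

For the lower bounds, let $X$ be uniform and let $\epsilon\sim\mathcal N(0,\sigma^2)$ be independent of $X$, with $\sigma>0$. Fix $L\ge s+1$. Let $\mathcal G$ consist of the functions that satisfy Assumption 4 and have $\partial_jg\ge1/2$ for all $j\in S$. Halving the longest relevant side shows that Assumption 5 holds on $\mathcal G$ at every point, with $A=S$ and $\kappa=1/64$.

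**Theorem 3.** *In this model the following hold for large $n$.*

1. *Every estimator has error at least $cn^{-\beta/(2\beta+s)}$ at $x$ with probability at least $1/4$, for some $g\in\mathcal G$.*

*Suppose further that each worker grows all its trees on one part of its data and computes the weights on the other part. Suppose the trees use CART splits and any stopping or pruning rule based on the first part, such that every retained split has $m\hat\Delta\ge\lambda$. Here $C_0\mu\log(npK)\le\lambda\le a$.*

2. *If $\ell\ge1$ and $J=S$, the error at $x$ is at least $c(\lambda/a)^{\beta/(s+2)}$ with probability at least $1/4$, for some $g\in\mathcal G$.*
3. *If $\ell=0$, the error at the origin is at least $c(\lambda/a)^{1/(s+2)}$ with probability at least $1/4$, for some $g\in\mathcal G$.*

### 4.1 A fixed total sample

Take $\mu=1$ and $\lambda=C_0\log(npK)$, and define

$$
W_*=n^{2(\beta-1)/(2\beta+s)}/\lambda .
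$$

Substituting in (4) gives the following conditions for the minimax rate $n^{-\beta/(2\beta+s)}$. The bootstrap adds a logarithmic factor to $\lambda$ and does not change the rate.

| Use of each worker's data | Resample size $a$ | Minimax rate holds if |
|---|---|---|
| One machine, all points for both purposes | $n$ | $W_*\gtrsim1$ |
| Disjoint halves for trees and weights | $\lfloor N/2\rfloor$ | $W\lesssim W_*$ |
| All points for weights, subsamples for trees | $\lfloor N/W\rfloor$ | $W\lesssim\sqrt{W_*}$ |

In the model of Theorem 3, rule II selects $J=S$ outside an event of probability $C/n$. With disjoint halves and $h\le c_0$, its worst-case error over $\mathcal G$ therefore has exact order

$$
n^{-\beta/(2\beta+s)}+(\lambda W/n)^{\beta/(s+2)}. \tag{5}
$$

It is minimax if and only if $W\lesssim W_*$. For local linear fits with $\beta=2$, the limit is $n^{2/(4+s)}/\log(npK)$. Limits of this kind are known for divide-and-conquer kernel ridge regression [15], [16], where the kernel is fixed in advance. Here the limit comes from learning the neighborhoods.

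### 4.2 A fixed sample per worker

By (5), adding workers improves the error at the minimax rate until $W$ is of order $\lambda^{-1}(N/\lambda)^{2(\beta-1)/(s+2)}$. Beyond that point the error has order $(\lambda/N)^{\beta/(s+2)}$.

By part 3 of Theorem 3, averaging the same forests cannot improve on $(\lambda/N)^{1/(s+2)}$ in the worst case over points, however many workers there are. This agrees with the advantage of the local fit over averaging observed in [1].

## 5 CONCLUSION

Under the stated design, noise and gain conditions, CART neighborhoods support minimax local polynomial estimation at every smoothness $\beta>1$. They continue to do so when learned without communication on polynomially many workers.

The results have limits. The rates are pointwise, their constants depend on $x$ through $\kappa$, and tuning uses $\beta$. Rule III redraws candidate features, so forests that force a split from a single random batch are not covered. The limit $W_*$ concerns honest trees with significant splits, not all distributed estimators. We do not claim that $\sqrt{W_*}$ is sharp without honesty.

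## SUPPLEMENTARY MATERIAL

### A Proof of Theorem 1

Define

$$
\gamma=\inf\Big\{\sum_iw_i\,q(X_i)^2:\ q\in\mathcal F,\ q(x)=1\Big\},
$$

and define $\gamma_t$ in the same way from $w_i^t$. Then $\gamma\ge K^{-1}\sum_t\gamma_t$.

**Lemma 1.** *If $\gamma>0$, there are numbers $\nu_i$, determined by the weights, the covariates and $\mathcal F$, that vanish where $w_i=0$ and satisfy*

$$
\hat g(x)=\sum_i\nu_iY_i,\qquad \sum_i\nu_iq(X_i)=q(x)\ \ (q\in\mathcal F),\qquad \sum_i\nu_i^2/w_i=1/\gamma .
$$

*Proof.* For the semi-inner product $\langle q,q'\rangle=\sum_iw_iq(X_i)q'(X_i)$, evaluation at $x$ has norm $\gamma^{-1/2}$. It is therefore represented by some $q_x\in\mathcal F$ with $\langle q_x,q_x\rangle=1/\gamma$. Put $\nu_i=w_iq_x(X_i)$. The normal equations give $\hat q(x)=\langle q_x,\hat q\rangle=\sum_i\nu_iY_i$. ∎

**Lemma 2.** *Under Assumptions 1 and 2, $P(E_v\cap\{\gamma<c\})\le Ce^{-c/v}$.*

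*Proof.* We use the small-ball method [17]. Let $R\ni x$ be a box of positive volume and let $q(x)=1$. Map $R$ affinely onto the unit cube, where $H=\sup|q|\ge1$. By equivalence of norms on polynomials, $q$ is $CH$-Lipschitz there. Hence $|q|\ge1/2$ on a subcube of side $c$, and

$$
P(|q(X)|\ge1/2\mid X\in R)\ge c_1>0, \tag{6}
$$

uniformly in $R$ and $q$.

Fix $t$. Condition on the trees, the multiplicities, $J$, and which points of each worker $u$ lie in $R_{ut}$. This fixes the weights $w_i^t$. Let $E_v^t$ be the event that these leaves are nonempty and all $w_i^t\le v$. On it, the leaves almost surely have positive volume, $\sum_iw_i^t=1$ and $\sum_i(w_i^t)^2\le v$. The points with positive weight are conditionally independent, and (6) applies to each.

Let $Z$ be the supremum over $q$ of the absolute deviation of $\sum_iw_i^t\mathbf 1\{|q(X_i)|\ge1/2\}$ from its conditional mean. The sets $\{|q|\ge1/2\}$ form a VC class of dimension at most $C$. Symmetrization and the entropy integral [18, Corollary 2.2.8 and Theorem 2.6.4], applied to the measure proportional to $(w_i^t)^2$, give $EZ\le C\sqrt v$. The bounded differences inequality then gives $P(Z>c_1/2)\le Ce^{-c/v}$. If $Z\le c_1/2$, then $\gamma_t\ge c_1/8$.

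So the fraction of indices $t$ for which $E_v^t$ holds and $\gamma_t<c_1/8$ has mean at most $Ce^{-c/v}$. By Markov's inequality, it exceeds $1/2$ with probability at most $Ce^{-c/v}$. Otherwise $\gamma\ge c_1/16$ on $E_v$. ∎

Work on $E_v\cap\{\gamma\ge c\}$. For $q\in\mathcal F$ with $q(x)=g(x)$, Lemma 1 gives

$$
\hat g(x)-g(x)=\sum_i\nu_i(g-q)(X_i)+\sum_i\nu_i\epsilon_i .
$$

By Cauchy–Schwarz and an infimum over $q$, the first sum is at most $\gamma^{-1/2}b$ in absolute value. Given the covariates and weights, the second is centered with variance at most $\sigma^2v/\gamma$. Chebyshev's inequality and Lemma 2 finish the proof. ∎

### B The leaves of CART

For a given tree, let $\hat P$ be the empirical distribution of its resample, so that $\hat P(R)=m(R)/a$. For a split of $R$, put

$$
G=\sqrt{P(R)\Delta},\qquad \hat G=\sqrt{\hat P(R)\hat\Delta}.
$$

Stars denote suprema over splits. The next lemma is a resampled version of the concentration bound in [13].

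**Lemma 3.** *Let Assumption 3 hold and $|g|\le L$. With probability at least $1-C/n$, for all trees, all $A$-boxes $R$ and all splits along any of the $p$ coordinates,*

$$
\big|\sqrt{\hat P(R)}-\sqrt{P(R)}\big|\le C\sqrt\eta,\qquad |\hat G-G|\le C\sqrt\eta .
$$

*Proof.* Let $Q$ range over boxes that restrict $A$ and at most one more coordinate. Using marginal quantiles, with open and closed endpoints, each $Q$ can be enclosed between two boxes whose probabilities differ by at most $C/n\le C\eta$. These boxes come from a fixed family of size at most $p(Cn)^{2|A|+2}$.

Let $\chi$ be either of the nonnegative functions $1$ and $g+L$. The average $\hat P(\chi\mathbf 1_Q)$ has independent summands bounded by $C\mu/a$, and variance at most $C\mu P(Q)/a$. Apply Bernstein's inequality to the finite family and the at most $nK$ trees, and then use the enclosures. With probability at least $1-C/n$,

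$$
|(\hat P-P)(\chi\mathbf 1_Q)|\le C\big(\sqrt{P(Q)\eta}+\eta\big)\quad\text{for all }Q\text{ and all trees}. \tag{7}
$$

Put $\rho=\sqrt{P(Q)}$ and $\tau=\rho\,g_Q$, where $g_Q=E[g\mid Q]$. Let $\hat\rho,\hat\tau$ be the empirical versions computed without noise. Then (7) gives $|\hat\rho-\rho|\le C\sqrt\eta$.

We also have $|\hat\tau-\tau|\le C\sqrt\eta$. If $P(Q)$ is below a large multiple of $\eta$, both terms are $O(\sqrt\eta)$. Otherwise $\hat P(Q)\ge P(Q)/2$, and the bound follows from (7) and

$$
\hat\tau-\tau=(\hat\rho-\rho)g_Q+\hat\rho^{-1}(\hat P-P)\big[(g-g_Q)\mathbf 1_Q\big].
$$

In terms of the two children,

$$
G=|\rho_2\tau_1-\rho_1\tau_2|\,/\,(\rho_1^2+\rho_2^2)^{1/2}.
$$

Without the absolute value, this function is homogeneous of degree one and smooth where $(\rho_1,\rho_2)\ne0$. It is therefore Lipschitz on the convex cone $\{\rho_r\ge0,\ |\tau_r|\le L\rho_r\}$. This proves the claim for noiseless responses.

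The function is also 1-Lipschitz in each $\tau_r$. The noise changes $\hat\tau$ by $\hat\rho$ times the resample mean of the noise in $Q$. Given the covariates, this change is sub-Gaussian with variance proxy at most $\sigma^2\mu/a$. The boxes $Q$ select at most $p(N+1)^{2|A|+2}$ subsets of a worker's points. A union bound shows that all these changes are at most $C\sqrt\eta$, with probability at least $1-C/n$. ∎

We next record some deterministic facts about an $A$-box $R$ with $d=d(R)$. The oscillation of $g$ on $R$ is at most $Cd$.

For $j\in A$, let $f_y$ be the conditional density of the other coordinates in $A$, given $X\in R$ and $X_j=y$. Assumption 3 gives $|f_y/f_{y'}-1|\le C|y-y'|$. For any $z_0\in R$,

$$
\bar g_j(y)-\bar g_j(y')=\int[g(y,\cdot)-g(y',\cdot)]f_y+\int[g(y',\cdot)-g(z_0)](f_y-f_{y'}). \tag{8}
$$

Hence $\bar g_j$ is $C$-Lipschitz for $j\in S$, and $Cd$-Lipschitz for $j\in A\setminus S$. Splits along $j\notin A$ have $\Delta=0$, by independence.

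A child of width $e'$ along $j\in A$ carries a fraction of the mass between $ce'/e_j$ and $Ce'/e_j$. For either child, (3) therefore gives

$$
\Delta\le C\frac{e'}{e_j}d^2,\qquad
\Delta\le Ce_j^2\ \ (j\in S),\qquad
\Delta\le Ce_j^2d^2\ \ (j\in A\setminus S). \tag{9}
$$

**Lemma 4.** *Let Assumptions 3–5 hold and let $\lambda\ge C_0\mu\log(npK)$. On the event of Lemma 3, the following hold.*

1. *Under rules I–III with $h\le c_0$, each leaf $R_{ut}$ is an $A$-box. Its sides satisfy $ch\le e_j\le Ch$ for $j\in S$ and $e_j\ge c$ for $j\in A\setminus S$. Moreover $S\subseteq J\subseteq A$.*
2. *If $\lambda\le a$ and a tree uses only CART splits with $m\hat\Delta\ge\lambda$, its leaf at $x$ is an $A$-box with $e_j\ge c(\lambda/a)^{1/(s+2)}$ for $j\in S$.*

*Proof.* Call a split *good* if $\Delta\ge\kappa d^2/4$. A good split is along some $j\in A$. By (9), there is a constant $\alpha\in(0,1)$ such that both children have $j$-th side at least $\alpha d$ if $j\in S$, and at least $\alpha$ otherwise.

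Call an $A$-box containing $x$ *regular* if $e_j\ge\alpha d$ on $S$ and $e_j\ge\alpha$ on $A\setminus S$. The root is regular. After a good split of a regular box, the child containing $x$ is regular, and its value of $d$ is at least $\alpha$ times the parent's.

A regular box has $P(R)\asymp d^s$. By Assumption 5 and (9), it has $(G^*)^2\asymp d^{s+2}$. Choose $C_1$ large and consider two cases.

*Case 1: $d^{s+2}\ge C_1\eta$.* By Lemma 3, the CART split has $G\ge G^*-2C\sqrt\eta\ge G^*/2$, so it is good. The same lemma gives

$$
m(R)\asymp ad^s,\qquad \hat\Delta^*(R)\asymp d^2. \tag{10}
$$

*Case 2: $d^{s+2}<C_1\eta$.* Lemma 3 gives $m\hat\Delta^*=a(\hat G^*)^2\le Ca\eta$ and $m\le Ca\eta^{s/(s+2)}$. Recall that $h^{s+2}\ge\lambda/a\ge C_0\eta$. For large $C_0$, we get $m\hat\Delta^*<\lambda$ and $m<ah^s$. So the box is not split under rule I, rule II or the condition of part 2.

By induction, every node on the path to $x$ is regular, and every split node satisfies (10). A split with $m\hat\Delta\ge\lambda$ then requires $ad^{s+2}\ge c\lambda$. Applying this to the parent of the leaf proves part 2. That part is trivial if the leaf is the root.

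Under rules I and II, (4) and (10) show that each split node has $d\ge ch$. A leaf either falls in Case 2, or satisfies (10) and fails a splitting test. In both situations $d\le Ch$. Together with regularity, this gives the stated side lengths.

*Rule III.* Here $A=S$. We show by induction that each node on the path is an $S$-box with all sides at least $\alpha'h$, for a small constant $\alpha'$. Such a box has $P(R)\ge(\alpha'h)^s/B$. Choosing $C_0$ large after $\alpha'$, Lemma 3 gives

$$
\tfrac12\le\hat P(R)/P(R)\le2,\qquad |\hat G-G|\le\tfrac1{10}h\sqrt{P(R)} .
$$

An accepted split therefore has $\sqrt\Delta\ge h/2$, so it is along some $j\in S$. Any other split along $j$ has gain $\Delta'$ with $\sqrt{\Delta'}\le\sqrt\Delta+h/5$.

Consider a child with width $e'$ and mass fraction $\pi$. If $\pi\ge1/8$, then $e_j\le Ce'$, and (9) gives $h/2\le Ce'$.

If $\pi<1/8$, move the threshold until this child has mass fraction $4\pi$. Its width is then at most $Ce'$, so its mean of $g$ changes by at most $Ce'$. Since

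$$
\sqrt\Delta=|g_{\rm child}-g_R|\sqrt{\pi/(1-\pi)},
$$

the new split has $\sqrt{\Delta'}\ge2\sqrt\Delta-Ce'$. Hence $h/2\le\sqrt\Delta\le Ce'+h/5$.

In both cases $e'\ge ch$, with $c$ independent of $\alpha'$. Taking $\alpha'\le\min(c,1)$ closes the induction. At a leaf, $\hat\Delta^*<h^2$, so $\Delta^*\le4h^2$ and $d\le2h/\sqrt\kappa$.

Finally, choose $c_0$ with $Cc_0<1$. Under all three rules, every coordinate in $S$ has then been split, and none outside $A$ has been. ∎

### C Proof of Theorem 2

Work on the event of Lemma 4. All leaves lie in the fixed box

$$
D=\{z\in[0,1]^p:\ |z_j-x_j|\le Ch\text{ for }j\in S\}.
$$

Let $\phi(z)$ list the monomials of degree at most $\ell$ in the variables $(z_j-x_j)/h$ for $j\in S$, and $z_j-x_j$ for $j\in A\setminus S$. Then $|\phi|\le C$ on $D$.

**The Gram matrix.** Consider the $A$-boxes $O$ inside the cube that have a vertex at $x$ in the coordinates $A$, sides $ch/2$ on $S$, and sides $c/2$ on $A\setminus S$. There are at most $2^{|A|}$ of them. Up to a null set, each leaf contains one.

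The monomials are linearly independent on each rescaled box, so $E[\phi\phi^T\mathbf 1_O]\succeq ch^sI$. Also $P(D)\le Ch^s$ and $Nh^s\ge\lambda\ge C_0\log(npK)$. Apply Bernstein's inequality to each matrix entry on each $O$, and to the count in $D$, for each tree's set of weighting points. With probability at least $1-C/n$, for all $u,t$,

$$
cNh^s\le k_{ut}\le CNh^s,\qquad
\sum_iV_{uti}\mathbf 1\{X_i\in R_{ut}\}\,\phi(X_i)\phi(X_i)^T\succeq cNh^sI .
$$

Thus $\sum_iw_i\phi(X_i)\phi(X_i)^T\succeq cI$. The same holds for the principal submatrix of any $J\subseteq A$, even if $J$ depends on the data.

Since $S\subseteq J$, the Taylor polynomial of $g$ at $x$ of degree $\lceil\beta\rceil-1$ belongs to $\mathcal F$. It is within $Ch^\beta$ of $g$ on $D$. The normal equations give

$$
|\hat g(x)-g(x)|\le Ch^\beta+\frac CK\sum_t|\xi_t|,\qquad \xi_t=\sum_iw_i^t\phi(X_i)\epsilon_i. \tag{11}
$$

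**The noise.** Fix $t$, and write $\xi_t=\xi_t^{\rm in}+\xi_t^{\rm out}$, according to whether point $i$ occurs in the resample of its worker's tree $t$. Let $H_t$ be the event that, for every $u$, the leaf $R_{ut}$ is an $A$-box inside $D$ with $k_{ut}\ge cNh^s$.

Condition on all covariates, the auxiliary randomness, and the noise at the points of these resamples. This fixes $H_t$ and all $w_i^t$. The remaining noise variables are independent and centered, so

$$
E\big[|\xi_t^{\rm out}|^2\mathbf 1_{H_t}\big]\le\frac C{W^2}\sum_uE\big[k_{ut}^{-1}\mathbf 1_{H_t}\big]\le\frac C{nh^s}. \tag{12}
$$

For the other part we use Wichura's inequality [19]. For an $r$-dimensional array of independent centered variables, the largest rectangular partial sum starting at a fixed corner has second moment at most $4^r$ times the total variance.

Let $T_u$ be the supremum of $|\sum\mathbf 1\{X_i\in R\}\phi(X_i)\epsilon_i|$ over $A$-boxes with $x\in R\subseteq D$. The sum runs over the at most $a_0$ points that tree $(u,t)$ uses for both purposes. Each such box is a union of at most $2^{|A|}$ boxes with a vertex at $x$.

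Given the covariates, arrange the points of $D$ in each orthant by their coordinate ranks, and apply the inequality to each component of $\phi$. Averaging over the covariates gives $ET_u^2\le Ca_0P(D)\le Ca_0h^s$. On $H_t$ we have $|\xi_t^{\rm in}|\le C(WNh^s)^{-1}\sum_uT_u$, so

$$
E\big[|\xi_t^{\rm in}|^2\mathbf 1_{H_t}\big]\le\frac{Ca_0}{N^2h^s}. \tag{13}
$$

By (12), (13) and Minkowski's inequality, $K^{-1}\sum_t|\xi_t|\mathbf 1_{H_t}$ has $L^2$ norm at most $C(n_*h^s)^{-1/2}$. By (4), this is at most $Ch^\beta$. Chebyshev's inequality and (11) complete the proof. ∎

### D Proof of Proposition 1

Parametrize closed $A$-boxes by their lower corner and side lengths. The parameters form a compact subset of $\mathbb R^{2|A|}$. Pull $f$ and $g$ back from each box to the unit cube. The gain of a split at a fixed relative position is then continuous in the parameters, including at degenerate boxes.

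If all splits along $j$ have zero gain, every partial integral of $\bar g_j-g_R$ vanishes, so $\bar g_j$ is constant. For visible $g$, the supremum of the gains is therefore positive whenever $d(R)>0$. It is also lower semicontinuous. By compactness,

$$
\kappa_r:=\inf\{\Delta^*(R):\ R\text{ has positive volume},\ d(R)\ge r\}>0\qquad\text{for all }r\in(0,1]. \tag{14}
$$

**Part 1.** By (8), uniformly over boxes containing $x$ as $d(R)\to0$,

$$
\bar g_j(y)-\bar g_j(y')=(y-y')\big(\partial_jg(x)+o(1)\big),\qquad j\in S.
$$

For small $d(R)$, the marginal on the longest relevant side is thus monotone, with slope bounded away from zero. Each quarter of that side carries a fixed fraction of the mass. Halving the side therefore gains at least a constant times $d(R)^2$. Larger boxes are covered by (14).

**Part 2.** Fix $j\in S$ and the coefficients $\theta_{k\cdot}$ for $k\ne j$. The $j$-th marginal of $g_\theta$ equals $\sum_r\theta_{jr}y^r$ plus a function that does not depend on $\theta_{j\cdot}$.

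Suppose this marginal is constant on a box with $e_j>0$. Equate its values at $2|A|+2$ equally spaced points of that side. The resulting Vandermonde system determines $\theta_{j\cdot}\in\mathbb R^{2|A|+1}$ as a function of the $2|A|$ box parameters. This function is locally Lipschitz on $\{e_j>0\}$, because $f$ and $g_0$ are Lipschitz and $f\ge1/B$. Its image therefore has Lebesgue measure zero.

The set of all $\theta$ admitting such a box is a countable union of compact sets, so Fubini's theorem applies. Taking a union over $j$ shows that almost every $g_\theta$ is visible.

For each $x$, the equation $\partial_jg_\theta(x)=0$ defines a hyperplane in $\theta$. By Fubini's theorem again, for almost every $\theta$ all relevant partial derivatives are nonzero at almost every $x$. Part 1 now applies.

**Part 3.** Fix $r\in(0,1]$. Ancestors of a node with $d\ge r$ also have $d\ge r$. On the event of Lemma 3, run the induction of Lemma 4 along every path, over these nodes only, with $\kappa_r$ in place of $\kappa$. It uses only that $g$ is bounded and Lipschitz.

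Once $\eta$ is small, all these nodes are regular and fall in Case 1. By (10), each has positive gain and at least a constant multiple of $a$ points, which eventually exceeds $k$. None of them is a leaf. ∎

### E Proof of Theorem 3

Let $g_0(z)=\sum_{j\in S}z_j$. Fix a smooth function $\psi$ supported in $[-1,1]^s$, with $0\le\psi\le\psi(0)=1$. Put

$$
\psi_r(z)=c_1r^\beta\psi\big((z_S-x_S)/r\big).
$$

For a small constant $c_1$, both $g_0$ and $g_0+\psi_r$ belong to $\mathcal G$ for all $r\le1$.

**Part 1.** This is the standard two-point argument [20]. With $r=n^{-1/(2\beta+s)}$, the Kullback–Leibler divergence between the two sample distributions is at most $Cc_1^2nr^{2\beta+s}$. This is at most $1/2$ for small $c_1$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under one of them, the error is therefore at least $c_1r^\beta/2$ with probability at least $1/4$.

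**Part 2.** Put $h_0=(\lambda/a)^{1/(s+2)}$ and $r=\delta h_0$, and take $g=g_0+\psi_r$. By Lemma 4, with probability at least $1-C/n$, all leaves are $S$-boxes with sides at least $c_2h_0$. The constant $c_2$ does not depend on $\delta\le1$. Condition on trees with this property.

Since $Nh_0^s\ge\lambda$, a binomial tail bound gives $k_{ut}\ge c\lambda$ for all $u,t$, outside probability $C/n$. Lemma 2, applied to $X_S$ with $v=C/\lambda$, gives $\gamma\ge c$ outside a further probability $C/n$.

Let $\omega$ be the total weight of the points with $\|X_{i,S}-x_S\|_\infty\le r$. Given the leaf memberships, each weighting point is uniform in its leaf. Hence $E\omega\le(2\delta/c_2)^s$, and $\omega\le10(2\delta/c_2)^s$ with probability at least $0.9$.

On these events, Lemma 1 and Cauchy–Schwarz give, for a small constant $\delta$,

$$
\Big|\sum_i\nu_i\psi_r(X_i)\Big|\le\sqrt{\omega/\gamma}\;\psi_r(x)\le\psi_r(x)/2 .
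$$

The fit reproduces $g_0$, so

$$
\hat g(x)-g(x)\le-\psi_r(x)/2+\sum_i\nu_i\epsilon_i .
$$

By honesty, the last sum is conditionally symmetric. The error is therefore at least $c_1(\delta h_0)^\beta/2$ with probability at least $(0.9-C/n)/2$, which exceeds $1/4$ for large $n$.

**Part 3.** Take $x=0$ and $g=g_0$, and use the same bounds on the leaves and on $\omega$. For small $\delta$, we have $\omega\le1/2$ and $\sum_iw_i=1$ with probability at least $0.9-C/n$. Since $g_0\ge0$, and $g_0(z)\ge\delta h_0$ whenever $\|z_S\|_\infty>r$,

$$
\hat g(0)-g(0)\ge\delta h_0/2+\sum_iw_i\epsilon_i .
$$

Conditional symmetry of the last sum finishes the proof. ∎
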